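# Local updating of a priori routes at fixed coverage probability: near-optimal on planar networks, but not on all networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ customers on a network are present independently of one another. An *a priori* strategy prepares a solution once and then updates it to the customers present. We ask whether a simple update can be nearly as good as re-optimizing the traveling salesman tour.

It can on every planar network, and for every finite set in the Euclidean plane, provided that all presence probabilities are at least $p$. We construct an *a priori* solution whose expected length is within a factor $1+\epsilon$ of re-optimization. The use of each link is read from a table indexed by $K(\epsilon,p)$ customers, where $K$ depends neither on $n$ nor on the distances.

Some networks of bounded degree, with $p=1/2$, behave in the opposite way. Any method within a certain constant factor $1+\epsilon_0$ of re-optimization must change $\Omega(n)$ links on average when one random customer is added or removed. Finally, near-optimal updating by polynomial-size circuits, on all networks and for all probabilities, would nearly satisfy random $k$-SAT formulas up to the satisfiability threshold.

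**Key words.** a priori optimization, traveling salesman problem, planar networks, local algorithms, sensitivity.

## Introduction

Bertsimas, Jaillet and Odoni (1989) proposed solving a routing problem once, for all potential customers, and adapting the solution each day by an updating method $U$. They wanted $U$ to be simple, and they wanted its expected cost to be close to that of re-optimization. For the traveling salesman problem they chose to follow a fixed tour and skip absent customers. They conjectured that this loses nothing asymptotically when the locations are uniformly random in a square.

For given locations, skipping does lose. Take the corners of a square and its center. A tour that is optimal on the corners puts the center between two adjacent corners, and it is then suboptimal when exactly one of the other corners is absent. We therefore study the question behind the conjecture: does some other simple method match re-optimization, with no assumption on how the locations were generated?

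**Routes and updating methods.** A set $V$ of $n$ customers occupies nodes of a connected network with nonnegative edge lengths. Customer $v$ belongs to the instance $S$ with probability $p_v$, independently of the others. Let $L(S)$ be the length of a shortest closed walk through $S$. The cost of re-optimization is $E[\Sigma]=E[L(S)]$.

A *link* joins two distinct nodes, and its length is their distance. A *route* for $S$ is a multiset of links that has even degrees and, together with the nodes occupied by $S$, forms a connected graph. Every tour is a route, and an Euler traversal turns a route into a tour that is no longer.

An *updating method* $U$ assigns a route to each $S$. It may depend in any way on the network and the probabilities. Its expected length is $E[L_U]$.

**Local updating methods.** A method is *$K$-local* if it is given by a fixed list of links, repetitions allowed, in which each link watches at most $K$ customers. A table, indexed by the presence of those customers, says whether the link is traversed 0, 1 or 2 times. The list and the tables are the *a priori* solution. The links do not communicate, yet they must form a route on every instance.

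Section 1 reviews related work. Section 2 proves that a constant $K$ suffices on planar networks when the probabilities are bounded below. Section 3 proves that other networks need $K=\Omega(n)$, and that every near-optimal method on them is unstable. Section 4 treats arbitrary efficient methods, and Section 5 lists what remains open. Two lemmas are proved in the appendices.

## 1 Literature Review

**A priori tours.** Skipping was introduced by Jaillet (1988). Shmoys and Talwar (2008) and Blauth et al. (2023) give constant-factor approximations of the best *a priori* tour. They serve customers by round trips from a sampled set, a device that we borrow. The experiments of Bowler et al. (2003) speak against the conjecture above. We do not address that conjecture itself.

**Partitioning and approximation schemes.** Karp (1977) showed that uniformly random points can be toured nearly optimally cell by cell. Hassidim et al. (2009) compute such partitions locally in unweighted planar graphs of bounded degree. With arbitrary distances, the cost of joining the cells need not be negligible.

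The schemes of Arora (1998), Mitchell (1999) and Klein (2006, 2008) allow arbitrary distances. They solve each instance afresh, and any link of the output may depend on all customers. We follow Klein in passing to a light subgraph and contracting a cheap set of edges chosen in the dual. He obtains a dynamic program of bounded width, whereas we need one of bounded depth.

**Stability.** Varma and Yoshida (2021) and Kumabe and Yoshida (2022) study the average sensitivity of algorithms. Chatterjee and Ray (2024) study the stability of solutions to random problems. Fleming and Yoshida (2024) prove polynomial lower bounds on the worst-case sensitivity of approximate constraint satisfaction. Our lower bound is linear and holds on average over independent demands. It combines the clustering argument of Gamarnik and Sudan (2017) with the use of codes and isoperimetry by Lovett and Viola (2012).

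## 2 Comparison of local updating and re-optimization on planar networks

**Theorem 1**

*For $0<\epsilon,p\le1$ there is $K=2^{\mathrm{poly}(1/(\epsilon p))}$ with the following property. On every planar network with all $p_v\ge p$, some $K$-local method $U$ satisfies*
$$E[L_U]\le(1+\epsilon)E[\Sigma].$$
*For fixed $\epsilon$ and $p$, its links and tables can be computed in polynomial time.*

The theorem covers points in the Euclidean plane: draw all segments between them and put nodes at the crossings.

A *bond* of a connected multigraph is a minimal edge cut. A *block* is a bridge or a maximal 2-connected subgraph, where parallel edges count as 2-connected. A single edge has *depth* 1. A larger block $B$ has depth at most $h$ if, for some edge $e$, all blocks of $B-e$ have depth at most $h-1$. We use three published results.

* **(F1)** [Klein (2006)]. A planar network with terminals $V$ has a subgraph that preserves their distances within a factor $1+\epsilon$ and has length at most $\mathrm{poly}(1/\epsilon)$ times that of their Steiner tree. It can be found in polynomial time.
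* **(F2)** [Dvořák and Sereni (2020)]. For each integer $a\ge2$, every planar graph has a random vertex set, containing each vertex with probability at most $1/a$, whose removal leaves treedepth $O(a^3\log a)$. In particular, no path on $b=2^{O(a^3\log a)}$ vertices remains.
* **(F3)** [DeVos et al. (2020), after Ding et al. (1995)]. A block whose bonds have at most $b$ edges has depth at most $b^2$. This is their bound on the deletion-depth of a matroid in terms of its largest cocircuit.

The main step is the following lemma, proved in Appendix A.

**Lemma 1**

*Let $B_0$ be a block of depth at most $h$ and length $w(B_0)$, with a root $t$ and a set of required nodes. Independent customers occupy nodes other than $t$. They have penalties $\pi_v\ge0$ with sum $\Pi$.*

*Call $x\in\{0,1,2\}^{E(B_0)}$ admissible if all degrees are even and $x$ connects every used edge and every required node to $t$. Its cost is its length plus the penalties of the present customers whose nodes it does not touch.*

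*For $0<\delta\le1$ there is a rule for choosing an admissible $x$ in which each $x_e$ depends on $\mathrm{poly}(h/\delta)$ customers, and whose expected cost exceeds the expected minimum by at most $\delta(w(B_0)+\Pi)$. For fixed $h$ and $\delta$ it can be computed in polynomial time.*

**Proof of theorem 1**

*Step 1: reduction to an additive error.* Let $\nu_v$ be the distance from $v$ to $S\setminus\{v\}$, or 0 if that set is empty. Then $\sum_{v\in S}\nu_v\le L(S)$, and $\nu_v$ is independent of the presence of $v$. Hence
$$\sum_v E[\nu_v]\le E[\Sigma]/p. \tag{1}$$

Let $\delta\le1/2$ be a parameter and put $m=\lceil 1/(\delta p)\rceil$. If $n<m$, every link can watch all customers. So assume $n\ge m$. Then $\Pr(S=\emptyset)\le1/(mp)\le\delta$.

For nonempty $S$ we have $L(V)\le L(S)+2\sum_{v\notin S}\nu_v$. With (1), this gives $L(V)\le4E[\Sigma]/p$. Thus (F1) provides a connected subgraph $H$ of length $w\le\mathrm{poly}(1/\epsilon)E[\Sigma]/p$.

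From now on, distances and $L$ refer to $H$. We construct a method of expected length $E[L(S)]+O(\delta w)$. Taking $\delta=p/\mathrm{poly}(1/\epsilon)$ and rescaling $\epsilon$ then proves the theorem.

*Step 2: making all bonds small.* Apply (F2) to the dual $H^*$ with $a=\lceil1/\delta\rceil$. Let $F$ be the set of edges that border a removed face. Fix an outcome in which $F$ has length at most $2\delta w$, and contract $F$ to obtain $J=H/F$.

The bonds of $J$ are the bonds of $H$ that avoid $F$, which are the cycles of $H^*-F$. They have at most $b$ edges, so by (F3) every block of $J$ has depth at most $h=b^2$. Loops of $J$ will not be used.

*Step 3: anchors.* Order the customers cyclically along a closed walk of length at most $2w$. From a uniformly random start, select every $m$th customer, $\lceil n/m\rceil$ in all. Root $J$ at the node holding the start.

For a node $c$ of $J$, let $V_c$ be the set of customers that lie at $c$ or are separated from the root by $c$. At the root, $V_c=V$. Any two of these sets are nested or disjoint. From each minimal set of size at least $m$ in this family, select one more customer uniformly at random.

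Call the selected set $Z$ the *anchors*. Each customer is an anchor with probability at most $3/m$. By (1), applied in $H$, we can fix $Z$ with $\sum_{z\in Z}E[\nu_z]\le6w/(mp)$. Adding absent anchors by round trips, and paying $2w$ when $S$ is empty, gives
$$E[L(S\cup Z)]\le E[L(S)]+14\delta w. \tag{2}$$

Let $\pi_v$ be twice the distance from $v$ to $Z$. Each customer follows an anchor by fewer than $m$ places, so $\sum_v\pi_v\le4mw$.

*Step 4: a route in $J$.* Call $c$ *required* if $V_c$ contains an anchor. Otherwise $|V_c|<m$. The *top* of a block is its node closest to the root in the tree of blocks. A block is *main* if its top is required. A *gate* is a node of a main block that is not required.

Every customer either lies at a required node or belongs to $V_c$ for exactly one gate $c$. Apply Lemma 1, with accuracy $\delta/m$, to each main block rooted at its top, placing the customers of $V_c$ at the gate $c$. Then treat each gate $c$ as follows.

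* If the solution in its main block touches $c$, add a shortest closed walk from $c$ through $S\cap V_c$ in the part of $J$ hanging from $c$, using each edge at most twice.
* Otherwise, serve each $v\in S\cap V_c$ by a doubled link to its nearest anchor, at cost $\pi_v$.

Leaving aside these doubled links, we obtain an even connected multiset $x$ of edges of $J$. It reaches the root and all required nodes, and hence all anchors.

To bound the cost, project an optimal walk for $S\cup Z$ to $J$, and reduce multiplicities above 2 in steps of two. Its restriction to a main block is admissible and incurs no penalty. Its restriction to the part hanging from a gate $c$ is a closed walk from $c$ through $S\cap V_c$. So our expected cost, including the doubled links, is at most
$$E[L(S\cup Z)]+\frac{\delta}{m}(w+4mw). \tag{3}$$

A node $c$ other than the root is reached exactly when $x$ uses an edge at $c$ in the block leading toward the root. Those edges form a bond, so there are at most $b$ of them. If $K_0$ is the locality in Lemma 1, every decision so far depends on at most $K_1=bK_0+m$ customers.

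*Step 5: undoing the contraction.* The multiset $x$ crosses every bond of $J$ an even number of times. Hence every cycle of $H^*-F$ contains an even number of edges with $x_e$ odd.

We can therefore color the faces of $H$ with two colors so that an edge outside $F$ separates different colors exactly when $x_e$ is odd. Fix the color of one face in each component of $H^*-F$. Every color is then determined by fewer than $b$ values $x_e$.

Now let $e\in F$. If $e$ was contracted into a node that is not reached, put $x_e=0$. Otherwise put $x_e=1$ when its two faces differ in color, and $x_e=2$ when they agree.

The color changes an even number of times around each node of $H$, so all degrees are even. Every reached component of $F$ is included in full, so the result is connected. Together with the doubled links it is a route for $S$.

This step adds length at most $4\delta w$, and each new decision depends on at most $K=3bK_1$ customers. With (2) and (3), this proves the bound.

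*Step 6: computation.* To find $F$, weight each face by the length of its boundary. Remove the lightest of the $a$ residue classes of breadth-first layers of $H^*$. The rest has bounded treewidth [Baker (1994)]. There, a lightest vertex set meeting all paths on $b$ vertices can be found in polynomial time [Arnborg et al. (1991)]. By (F2), the two removals give a set $F$ of length at most $4\delta w$, which suffices.

Each $E[\nu_v]$ is computed by sorting distances. To find $Z$, try every start and choose in each minimal set the customer with the least $E[\nu_v]$. The remaining tables come from Lemma 1 and from walks through fewer than $m$ customers. □

The proof also applies to spanning trees. Allow multiplicities 0 and 1, drop all parity conditions, and replace closed walks by connected subgraphs. Since $L(S)\le2\,\mathrm{MST}(S)$, the bound on $w$ still holds up to a factor 2. Under the hypotheses of Theorem 1, a $K$-local method therefore connects $S$ at expected cost at most $(1+\epsilon)E[\mathrm{MST}(S)]$.

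## 3 The limits of updating on general networks

The next theorem places no restriction on how $U$ is computed.

**Theorem 2**

*There are constants $\epsilon_0,c>0$ and networks with arbitrarily many customers $n$ as follows. The degrees and the number of customers per node are bounded, edge lengths lie in $[1,2]$, and all $p_v=1/2$. Every updating method with $E[L_U]\le(1+\epsilon_0)E[\Sigma]$ has these properties.*

*(a) For a uniformly random customer $v$, with probability at least $c$, at least $cn$ edges are used by exactly one of $U(S)$ and $U(S\triangle\{v\})$.*

*(b) For some edge, the expected number of customers whose addition or removal would change whether it is used is at least $cn$.*

*(c) If $U$ is $K$-local, then $K\ge cn$.*

By (a), skipping followed by $o(n)$ link exchanges cannot reach the ratio $1+\epsilon_0$. By (b), neither can a method that decides each link by adaptively inspecting $o(n)$ customers. Circuits of constant depth and polynomial size fail too [Boppana (1997)].

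We adapt the textbook reduction from satisfiability to Hamiltonian cycles [Kleinberg and Tardos (2006)]. Fix an integer $D\ge1$, a number $0\le\eta<1$, and a collection of clauses on $N$ variables. We define a graph $\Gamma$.

A *triple* $v$ is a path $v^-v^0v^+$. An *arc* $v\to v'$ is the edge $v^+v'^-$. The gadget of variable $i$ contains:

* a row of triples $v_0,\dots,v_\ell$, where $\ell=6D+2$, with arcs in both directions between neighbors;
* a triple $a_i$, with arcs from $a_i$ to $v_0$ and $v_\ell$, and from both of these to $a_{i+1}$ (cyclically);
* a node $u_i$ joined to $a_i^+$, $v_0^-$ and $v_\ell^-$.

The pairs $(v_{3j-1},v_{3j})$, for $1\le j\le2D$, are *slots*. Half belong to the positive literal and half to the negative literal. Each clause is one node, joined to all slots of its literals. At a positive slot $(v_j,v_{j+1})$ it is joined to $v_j^+$ and $v_{j+1}^-$. At a negative slot it is joined to $v_{j+1}^+$ and $v_j^-$.

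The edges $a_i^+v_0^-$ and $u_iv_\ell^-$ are *long* and have length $1+\eta$. All other edges have length 1.

From any multiset of links we read an assignment $y$, by putting $y_i=1$ when it contains the arc $v_0\to v_1$ of gadget $i$. For a set of clauses $\varphi$ and $s\in\{0,1\}^N$, let $X$ consist of all nodes of triples, the nodes of $\varphi$, and the $u_i$ with $s_i=1$. For binary vectors, $|\cdot|$ denotes Hamming weight.

**Lemma 2**

*Take any metric in which the edges of $\Gamma$ have the stated lengths and all other pairs of nodes are at distance at least 2.*

*(i) Suppose each clause of $\varphi$ can be assigned to one of its literals that is true under $y$, with at most $D$ clauses per literal. Then $X$ has a tour of length $|X|+\eta|y-s|$.*

*(ii) Suppose an even connected multiset of links misses $\mu$ nodes of $X$, and put $\Delta=\text{length}-|X|+2\mu$. Then its assignment $y$ violates at most $128D\Delta$ clauses of $\varphi$, and $\eta|y-s|\le(1+2\eta)\Delta$.*

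The proof is in Appendix B.

**Proof of theorem 2**

There is a constant $0<\gamma\le1/100$ such that, for all large $N$ divisible by 100, some binary $(N/100)\times N$ matrix $A$ has a bounded number of ones per row and column and satisfies, over $GF(2)$,
$$|Az|\ge|z|\qquad\text{whenever } |z|\le\gamma N. \tag{4}$$
This is the unique-neighbor property of random bipartite expanders [Sipser and Spielman (1996)].

Let $\varphi$ express $Ay=0$, with one clause for each forbidden pattern of each row. Let the constant $D$ bound the number of occurrences of a literal. Choose a constant $0<\eta\le1/8$ with $128D\eta/50\le\gamma/4$.

The network is $\Gamma$. Put one customer at each $u_i$ and $r$ customers at every other node, where $r$ is a constant chosen below. Then $n=\Theta(N)$ and $E[\Sigma]=O(N)$. Let $s_i$ indicate that the customer at $u_i$ is present.

Every $s$ is within distance $N/100$ of a solution of $Ay=0$, since only the coordinates of a column basis need to be changed. By Lemma 2(i),
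$$L(S)\le|X|+\eta N/100.$$

Let $Y$ be the excess length of $U(S)$ over $L(S)$, plus twice the number of unoccupied nodes of $X$. Then $Y\ge0$ and $E[Y]=O((\epsilon_0+2^{-r})N)$. Choose $r$ and $\epsilon_0$ so that $E[Y]\le\eta N/1000$.

Call $S$ *good* if $Y\le\eta N/100$. This has probability at least $0.9$. For good $S$ we have $\Delta\le\eta N/50$, so Lemma 2(ii) gives
$$|Ay|\le\gamma N/4,\qquad |y-s|\le N/40. \tag{5}$$

Consider the vectors with $|Ay|\le\gamma N/4$. By (4), two of them that are within distance $\gamma N$ are in fact within distance $\gamma N/2$. They therefore fall into *clusters* of diameter at most $\gamma N/2$, and different clusters are more than $\gamma N$ apart.

Condition on all customers other than those at the $u_i$. By (5), the good vectors $s$ that lead to a given cluster lie in a Hamming ball of radius $0.03N$. They form a set $Q$ with $|Q|\le2^{0.2N}$. A subset $Q$ of the cube spans at most $\frac12|Q|\log_2|Q|$ edges [Hart (1976)]. So a point of $Q$ has on average at most $0.2N$ neighbors in $Q$.

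Now change the presence of the customer at a random $u_i$. The probability that both instances are good and lead to the same cluster is at most $0.2$. The probability that one of them is not good is at most $0.2$.

Hence, with probability at least $0.6$, the two routes differ on more than $\gamma N$ of the $N$ arcs $v_0\to v_1$. This proves (a), and averaging over those arcs proves (b).

For (c), count the pairs of a listed link and a customer whose change alters whether that link is used. By (a), their expected number is $\Omega(n^2)$. On the other hand, the link must watch the customer and must be used before or after the change. Links have length at least 1, so the expected number is at most $2K\,E[L_U]=O(Kn)$. □

## 4 The complexity of updating

Theorem 2 leaves room for a method that is unstable but runs in polynomial time. NP-hardness does not exclude this, since preparation is unlimited and the instance is random. We cannot exclude it unconditionally either, but it would have a strong consequence.

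A random $k$-SAT formula of density $\alpha$ on $N$ variables includes each possible $k$-clause independently with the same probability, with $\alpha N$ clauses expected. For large $k$ it is satisfiable with high probability up to density about $2^k\ln2$ [Achlioptas and Peres (2004)]. The algorithm of Coja-Oghlan (2010) reaches only about $2^k(\ln k)/k$, and Bresler and Huang (2021) give evidence of a barrier at that order.

**Theorem 3**

*Suppose that for every $\epsilon>0$ there is a polynomial $P$ with the following property. On every network with distances 1 and 2, and for all presence probabilities, some method with $E[L_U]\le(1+\epsilon)E[\Sigma]$ is computed by a circuit whose size is at most $P$ of the number of nodes and customers.*

*Fix $k$, $\delta>0$, and any density at which random $k$-SAT is satisfiable with probability tending to 1. Then, for large $N$, polynomial-size circuits find an assignment violating at most $\delta N$ clauses with probability at least $1-\delta$.*

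**Proof**

Build $\Gamma$ from all possible $k$-clauses, with $\eta=0$, and truncate distances at 2. Put a customer of probability 1 at each node of a triple, and none at the $u_i$. Put a customer at each clause node, present when the clause belongs to the random formula $\varphi$.

Let $o_\lambda$ be the number of occurrences of the literal $\lambda$, and let $\Omega_D=\sum_\lambda(o_\lambda-D)_+$. Each $o_\lambda$ is binomial with bounded mean, and $(o_\lambda-D)_+\le o_\lambda^3/D^2$. Hence $E[\Omega_D]=O(N/D^2)$.

If $\varphi$ is satisfiable, Lemma 2(i) applies after at most $\Omega_D$ clauses are set aside. Inserting each of them costs at most 3, so $L(S)\le|X|+2\Omega_D$. Also $E[\Sigma]=O(DN)$.

Read $y$ from $U(S)$ and apply Lemma 2(ii) with $\mu=0$. The expected number of violated clauses, counted on satisfiable formulas only, is at most
$$128D\,\bigl(2E[\Omega_D]+\epsilon E[\Sigma]\bigr)=O\bigl((1/D+\epsilon D^2)N\bigr).$$
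Choose $D$ large, then $\epsilon$ small, and apply Markov's inequality. □

## 5 Some Concluding Remarks

At a fixed coverage probability, a link of a near-optimal route needs to know about a constant number of customers on planar networks. On some other networks it needs to know about a constant fraction of them. Neither dependence on $n$ can be improved.

These results are structural, and they are not yet practical. The constant $K$ is large and grows as $p\to0$, while $\epsilon_0$ is small. We do not know whether, for arbitrary probabilities, each link can watch a set of customers of bounded total probability. Vehicle capacities and Euclidean dimensions above two also remain open.

## Appendix A: Proof of lemma 1

*The recursion.* Each block $B$ in the recursion has a boundary $\partial B$, and its other nodes are *interior*. Start with $\partial B_0=\{t\}$.

In $B$, choose an edge $e$ that attains the depth. If $B$ has more than one edge, the blocks of $B-e$ form a chain $B_1,\dots,B_q$. Block $B_i$ has two distinct ends $a_{i-1}$ and $a_i$, consecutive blocks share one end, and $e=a_0a_q$. If $B$ is a single edge, there are no $B_i$.

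Let $I$ consist of $\partial B$, the ends of $e$ and all $a_i$. Put $\partial B_i=I\cap B_i$. The recursion has at most $h$ levels, and boundaries have at most $2h+1$ nodes. Blocks on one level have disjoint edge sets and disjoint interiors.

*Demands.* A demand on $B$ is a triple $\rho=(T,O,P)$, where $O\subseteq T\subseteq\partial B$ and $P$ is a partition of $T$. A vector $x\in\{0,1,2\}^{E(B)}$ *meets* $\rho$ if:

* its nodes of odd degree are exactly $O$;
* it connects each class of $P$;
* it connects every used edge and every required interior node to $T$.

These conditions do not involve $S$. The cost $c_B(x)$ is the length of $x$ plus the penalties of present customers at untouched interior nodes. Let $\mathrm{OPT}(B,\rho)$ be its minimum over the vectors meeting $\rho$. Admissibility is the demand $T=\{t\}$, $O=\emptyset$ on $B_0$.

*Plans.* A plan consists of a value $x_e$, a set $R\subseteq I$, and demands $\rho_i=(R\cap B_i,O_i,P_i)$ that can be met. Form a graph on $R$ by joining nodes that share a class of some $P_i$, and joining the ends of $e$ if $x_e>0$. The plan is *valid* for $\rho$ if:

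* $R$ contains $T$, the required nodes of $I\setminus\partial B$, and the ends of $e$ if $x_e>0$;
* the parities prescribed by $x_e$ and the $O_i$ add up to $O$;
* the graph on $R$ connects each class of $P$, and connects every node of $R$ to $T$.

For a valid plan, any vectors meeting the $\rho_i$ combine with $x_e$ into a vector that meets $\rho$ and touches all of $R\setminus T$.

Let the *charge* $\kappa$ of the plan be the length of the $x_e$ copies of $e$, plus the penalties of present customers in $I\setminus(\partial B\cup R)$. The combined vector costs at most $\kappa$ plus the costs of its parts. Define the *value* of the plan as
$$\Phi=\kappa+\sum_i\mathrm{OPT}(B_i,\rho_i).$$

Conversely, every $x$ meeting $\rho$ induces a valid plan with $\Phi\le c_B(x)$. Take for $R$ the set $T$ together with the touched nodes of $I$, and read $O_i$ and $P_i$ from the restriction of $x$ to $B_i$.

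*Few plans suffice.* Fix $\theta>0$. Set apart each $B_i$ that meets $\partial B$ or is longer than $\theta w(B)$. Group the other blocks greedily into *runs* of consecutive blocks, each of length at most $2\theta w(B)$. There are $O(h+1/\theta)$ runs and separate blocks.

Call a plan *tidy* if, on each run, one of the following holds.

1. Every block must connect its two ends. The ends are odd in all blocks of the run or even in all of them.
2. No node shared by two blocks of the run lies in $R$, all $O_i$ are empty, and all classes of the $P_i$ are singletons.

A run is then described by a bounded number of bits. So there are at most $M$ tidy plans, where $\ln M=\mathrm{poly}(h/\theta)$. We claim that, for every $S$,
$$\min\{\Phi:\text{tidy and valid for }\rho\}\le\mathrm{OPT}(B,\rho)+32h\theta\,w(B). \tag{6}$$

Take an optimal $x$ and a maximal stretch of consecutive blocks avoiding $\partial B$. There are at most $2h+2$ such stretches. Call $B_i$ *open* if $x$ does not connect its ends within $B_i$.

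A block strictly between two open blocks of the stretch is unused, because its edges could not reach $T$. Therefore every run in the stretch is either unused or free of open blocks, except possibly the runs containing the first and the last open block.

If such an exceptional run contains a used edge, give all its unused edges multiplicity 2. The demand is still met, no penalty is added, and the length grows by at most $4\theta w(B)$.

Now every run is unused or free of open blocks. In the second case the parities agree along the run, since the shared ends have even degree. So the induced plan is tidy. The added length is at most $8(2h+2)\theta w(B)$, which proves (6).

*The rule.* Let $\Pi(B)$ be the total penalty of the customers at interior nodes of $B$. Let $B$ watch the $k$ of them with the largest penalties (all of them if there are fewer), breaking ties by a fixed order. Write $\hat\Phi$ for the conditional expectation of $\Phi$ given the watched customers.

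On receiving a demand, $B$ selects the tidy valid plan with the least $\hat\Phi$ and passes the demands $\rho_i$ down. Each $x_e$ then depends on at most $hk$ customers.

Changing one customer $v$ changes $\Phi$ by at most $\pi_v$. Unwatched customers have $\pi_v\le\Pi(B)/k$, so their squared penalties sum to at most $\Pi(B)^2/k$. The bounded differences inequality, with the usual bound for a maximum of sub-Gaussian variables, gives
$$E\Bigl[\max_{\text{tidy plans}}|\Phi-\hat\Phi|\Bigr]\le\Pi(B)\sqrt{\ln(2M)/k}. \tag{7}$$

Whatever demand $B$ receives, the value of its selected plan exceeds the minimum in (6) by at most twice the maximum in (7).

Sum $\Phi-\mathrm{OPT}(B,\rho)$ over all blocks of the recursion, using the demands received and the plans selected. The sum telescopes to the total charge minus the optimum on $B_0$, and the total charge bounds the cost of the output. The expected excess is therefore at most
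$$h\Bigl(32h\theta\,w(B_0)+2\Pi\sqrt{\ln(2M)/k}\Bigr).$$
Take $\theta=\delta/(32h^2)$ and $k=\lceil4h^2\ln(2M)/\delta^2\rceil$.

*Computation.* The edges $e$ are found by exhaustive search to depth $h$. We need not compute $\hat\Phi$. Consider all rules that select a tidy valid plan from the demand and the watched customers. It suffices to find one of least expected total charge.

A customer interior to $B$ that is watched by an ancestor is also watched by $B$. So the unwatched interior customers are independent of all earlier decisions, and backward induction finds the best rule. Each block has a bounded number of demands, observations and plans. □

## Appendix B: Proof of lemma 2

(i) From $a_i$, pass through $u_i$ if $s_i=1$. Traverse the row from $v_0$ to $v_\ell$ if $y_i=1$, and in the other direction if $y_i=0$. Then continue to $a_{i+1}$. Visit each clause in its own slot of its assigned literal. A long edge is used exactly when $y_i\ne s_i$.

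(ii) The *intended degree* of a node is 2 in $X$ and 0 outside $X$. Let $e_1$ be half the total amount by which degrees exceed their intended values. Let $e_2$ count the links that are not edges of $\Gamma$, and let $e_3$ count the long edges used. There are $|X|-\mu+e_1$ links, so
$$\Delta\ge\mu+e_1+e_2+\eta e_3.$$

A node is *faulty* if its degree is not the intended one, or if it meets a link outside $\Gamma$. There are at most $\mu+e_1+2e_2\le2\Delta$ faulty nodes. A gadget is *clean* if it has none.

Consider a clean gadget. No edge within it is doubled, and no two opposite arcs are both used, since either would form a separate component. So each triple is traversed in full. It has exactly one further link at $v^-$, its *entry*, and exactly one at $v^+$, its *exit*.

The triples $v_1,v_4,\dots,v_{\ell-1}$ are joined only to their neighbors in the row. Each of them is therefore traversed either rightward or leftward.

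Take a positive slot $(v_j,v_{j+1})$. The entry of $v_j$ and the exit of $v_{j+1}$ lie within the row.

* If $v_{j-1}$ is traversed rightward, it supplies the entry of $v_j$. This forces $v_{j+1}\to v_{j+2}$.
* If $v_{j+2}$ is traversed rightward, it takes the exit of $v_{j+1}$. This forces $v_{j-1}\to v_j$.

So $v_{j-1}$ and $v_{j+2}$ have the same direction. If it is leftward, the arcs $v_j\to v_{j-1}$ and $v_{j+2}\to v_{j+1}$ leave no room at this slot for a link to a clause.

Negative slots are symmetric. Hence the whole row has one direction, which is rightward exactly when $y_i=1$. Clauses are linked only to slots of true literals.

A violated clause of $\varphi$ is consequently faulty or linked to a gadget that is not clean. There are at most $2\Delta$ such gadgets, each with $g=18D+13$ nodes. Their degrees sum to at most $4g\Delta+2e_1$. So at most $(4g+4)\Delta\le128D\Delta$ clauses are violated.

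Finally, suppose that a clean gadget has $y_i\ne s_i$.

* If $y_i=1$ and $s_i=0$, the entry of $v_0$ comes from neither $v_1$ nor $u_i$. It is the long edge $a_i^+v_0^-$.
* If $y_i=0$ and $s_i=1$, the entry of $v_0$ comes from $v_1$. The two links of $u_i$ then go to $a_i^+$ and $v_\ell^-$, and the second is long.

Thus $|y-s|\le e_3+2\Delta$, which gives $\eta|y-s|\le(1+2\eta)\Delta$. □
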